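# Tree-Reweighted Bounds and Born Machines: From Spanning Trees to Tours

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-reweighted inference replaces loopy belief propagation by a convex problem whose value bounds the partition function of a graphical model from above. Its justification requires non-negative potentials. Born machines have complex ones, and belief propagation estimates their normalization with no general guarantee. We construct tree-reweighted inference for Born machines and determine exactly which edge weights it permits on planar graphs. The classical answer, the forest polytope, fails. A random forest yields a bound for every Born machine if and only if it omits, on average, at least two edges of every cycle. These are the subtour constraints of the traveling salesman problem on the dual graph. If some edges are decohered, only the cycles avoiding them are constrained. On any graph, the optimized bound is the value of a geodesically convex problem, and it is attained by every positive definite fixed point of a reweighted form of belief propagation. A version with node weights recovers the bound of Wainwright, Jaakkola and Willsky under full decoherence.

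## 1 Introduction

A Born machine (BM) defines a probability distribution by squaring the entries of a tensor network [8]. On a graph with cycles, computing its normalization constant $Z$ is #P-hard, even for the square lattice [17]. A common substitute is belief propagation (BP) with matrix-valued messages [2, 4, 19]. BP is exact on trees. Elsewhere it may have several fixed points, and its estimate may fall on either side of $Z$.

For undirected graphical models, the tree-reweighted (TRW) method [20] removes both defects. It weights each edge by the probability that the edge belongs to a random spanning tree, which gives a convex problem whose value is at least $\log Z$. The proof compares entropies of a joint distribution over the hidden variables. The hidden indices of a BM interfere and have no such distribution. Does TRW inference exist for BMs, and with which weights?

We show that it exists on every graph, and we settle the second question for edge weights on planar graphs. Interference doubles the number of edges that must be removed from a cycle, but the doubling is needed only on average. As a result, a geometric mean of forest partition functions can bound $Z$ even when some of its factors do not. The permitted weights are described by a linear program that is solvable in polynomial time.

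**Related Work.** Reweighted free energies for non-negative models were developed in [7, 20, 21], and our use of rooted trees follows [7]. For tensor networks, BP has a free-energy formulation [23] and is equivalent to a choice of gauge [19]. Existing error guarantees assume decaying loop corrections [10] or nearly isometric cores [11]. Our bounds assume neither. With all weights zero, our convex problem is the one defining the minimal canonical form [1]. Convex entropy bounds for $\operatorname{tr}e^{-H}$ [15] concern a different quantity. Earlier norm inequalities for networks include the operator-norm bounds of [13] and the quantum Finner inequality [16], and for two legs our local norms occur in Pisier's work on interpolation [14]. Our planar argument borrows Tamassia's description of drawings by angles and bends [18]. We know of no earlier TRW bound for BMs.

## 2 Preliminaries

Graphs $G=(V,E)$ are finite and have no loops, although parallel edges are allowed. An edge $e$ consists of two half-edges $h,\bar h$, each carrying a space $\mathbb C^{d_e}$. The *legs* of a node are its half-edges and one *visible leg*. The *marginal* of a tensor $A$ on some legs is the partial trace of $AA^\dagger$ over the others. A *state* $\sigma$ is a positive semidefinite matrix of trace one, and $S(\sigma)=-\operatorname{tr}\sigma\log\sigma$.

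A *forest* is an acyclic set of edges. A distribution $\mu$ on forests has edge marginals $\rho_e=\Pr[e\in T]$, and the set of all such vectors $\rho$ is the *forest polytope*.

### 2.1 Born Machines and Decoherence

Assign to each node a complex tensor $A_v$, its *core*, and let $F_v$ be the marginal of $A_v$ on all its half-edges. Contracting every edge gives a tensor $\psi$ on the visible legs. The model is $|\psi_x|^2/Z$, where $Z=\|\psi\|^2$.

**Definition 1.** Let $E_D\subseteq E$. A *machine on $(G,E_D)$* is a choice of dimensions and cores such that each $F_v$ commutes with all diagonal matrices acting on its half-edges in $E_D$. Edges in $E_D$ are *decohered*, and the others form the *coherent subgraph*. The machine is *injective* if every $F_v$ is positive definite.

Ordinary BMs have $E_D=\emptyset$. General $E_D$ covers the decohered BMs of Miller, Roeder and Bradley [12], by copying each decohered index into the visible legs at both ends. When $E_D=E$, the $F_v$ are diagonal and form the potentials of a graphical model [12].

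For $Y\subseteq E$, let $Z_Y$ be the squared norm obtained by contracting the edges in $Y$ and leaving the others open. With $\Omega_e=\sum_i e_i\otimes e_i$,

$$Z_Y=\operatorname{tr}\Big[\Big(\bigotimes_vF_v\Big)\Big(\bigotimes_{e\in Y}\Omega_e\Omega_e^\dagger\otimes I\Big)\Big].$$

Thus $Z=Z_E$, and $Z_T$ is efficiently computable for a forest $T$. Absorbing nodes one at a time and applying Cauchy–Schwarz gives

$$Z\le Z_\emptyset=\prod_v\|A_v\|^2. \tag{1}$$

Fixing a labeling $y$ of the decohered edges leaves a machine $A^y$ on the coherent subgraph, and

$$\sum_y Z_{Y\setminus E_D}(A^y)=Z_{Y\cup E_D}\le Z_Y. \tag{2}$$

The equality holds because the $F_v$ are block diagonal. The inequality holds because $Z_Y$ also includes the non-negative terms in which the two ends of an open decohered edge have different labels.

A *gauge* $g$ applies invertible matrices $g_h$ and $g_{\bar h}=g_h^{-\mathsf T}$ to the two halves of each edge. It preserves $\psi$.

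## 3 Reweighted Belief Propagation

Call a vector $a=(a_\ell)$ of non-negative leg weights *feasible* if its entries sum to at most one at each node. For a core $A$, put

$$N_a(A)=\max_{\text{states }\sigma_\ell}\Big\|\Big(\bigotimes_\ell\sigma_\ell^{a_\ell/2}\Big)A\Big\|^2, \tag{3}$$

where legs of weight zero are omitted. This is a concave maximization, by the Lieb–Ando theorem that $\bigotimes_\ell\sigma_\ell^{a_\ell}$ is jointly operator concave when $\sum_\ell a_\ell\le1$ [3]. Visible legs have weight zero until Section 6.

**Definition 2.** For $\rho$ in the forest polytope, the *reweighted partition function* is

$$U(\rho)=\inf_{a,g}\ \prod_vN_a(gA_v),$$

where $g$ is a gauge and $a$ is feasible with $a_h+a_{\bar h}=\rho_e$.

The corresponding messages are positive definite matrices $X_h$. Let $Y_h$ be the marginal on $h$ of $(\bigotimes_{h'\ne h}X_{h'}^{1/2})A_v$, and write $P\#_sQ=P^{1/2}(P^{-1/2}QP^{-1/2})^sP^{1/2}$. A *fixed point* has all $Y_h\succ0$ and

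$$X_h\ \propto\ Y_{\bar h}^{\mathsf T}\ \#_{s_e}\ Y_h^{-1},\qquad s_e=\frac{1-\rho_e}{2-\rho_e}. \tag{4}$$

At $\rho_e=1$ this is the BP equation. Appendix B shows that fixed points are equivalent to the following normal form.

**Definition 3.** A *$\rho$-canonical form* is a gauge in which

$$gA_v=t_v\Big(\bigotimes_{e\ni v}\sigma_e^{-\rho_e/4}\Big)B_v.$$

Here $t_v>0$, each $\sigma_e$ is a positive definite diagonal state, and $B_v$ is a unit tensor with marginal $\sigma_e$ on each incident edge. Its *value* is $\prod_vt_v^2$.

**Theorem 1.** *Let $G$ be any graph and let $\rho,\rho'$ lie in its forest polytope.*

*(a) The function $\log U$ is convex, and $U(\rho)\le\prod_TZ_T^{\mu(T)}$ for every $\mu$ with marginals $\rho$.*

*(b) Every $\rho$-canonical form has value $U(\rho)$, and its states satisfy*

$$\log U(\rho')\ge\log U(\rho)-\sum_e(\rho'_e-\rho_e)S(\sigma_e).$$

*(c) Every injective machine has a $\rho$-canonical form whose gauge is diagonal on $E_D$. If $d_e\le d$ and each $F_v$ has condition number at most $\kappa$, a subgradient method finds $\log U(\rho)$ within $\varepsilon$ in $\operatorname{poly}(|V|,|E|,d,\log\kappa,1/\varepsilon)$ steps. Each step solves (3) once per node.*

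The proof is in Appendix B. It rests on the fact that $\log N_a(gA)$ is jointly convex in the weights and along geodesics of gauges. The theorem does not yet compare $U(\rho)$ with $Z$.

## 4 Forest Bounds

**Definition 4.** A point $\rho$ of the forest polytope is *admissible* for $(G,E_D)$ if $Z\le U(\rho)$ for every machine on $(G,E_D)$.

**Theorem 2.** *Let $G$ be any graph, and let $\mu$ be any distribution on forests with marginals $\rho$. Then $\rho$ is admissible if and only if every machine on $(G,E_D)$ satisfies*

$$Z\le\prod_TZ_T^{\mu(T)}. \tag{5}$$

*In particular, the validity of (5) depends on $\mu$ only through $\rho$.*

Appendix C proves this by applying (5) to many copies of a canonical form. On a tree, Theorems 1 and 2 give $U(\mathbf 1)=Z$. When $E_D=E$, equation (2) gives $Z\le Z_T$ for every forest, so the whole forest polytope is admissible.

A coherent cycle $C$ changes this. Place a $d\times d$ identity matrix at each node of $C$, give all other legs dimension one, and set all other cores to $1$. Then $Z=|\operatorname{tr}I|^2=d^2$. A forest omitting $k$ edges of $C$ has $Z_T=d^k$. Admissibility therefore requires

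$$\sum_{e\in C}(1-\rho_e)\ge2\qquad\text{for every cycle $C$ of the coherent subgraph.} \tag{6}$$

If (6) is violated, then (5) fails by an unbounded factor as $d$ grows.

## 5 Planar Graphs

Our main result says that, in the plane, this example is the only obstruction.

**Theorem 3.** *Suppose the coherent subgraph of $(G,E_D)$ is planar. A point of the forest polytope is admissible if and only if it satisfies (6).*

The complete proof is in Appendix D. Sweeping a line across a drawing of the network turns its contraction into a product of matrices, with a loss wherever an edge makes a U-turn. A spanning tree gives a drawing with one U-turn on each remaining edge. Condition (6) supplies a random tree whose left turns and right turns are each sufficiently rare. We average the angles of these drawings, so that opposite turns cancel. We then sweep in a random direction and combine the resulting estimates by complex interpolation.

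**Corollary 1.** *Let $G$ be a connected plane graph with $E_D=\emptyset$. A vector $\rho\in[0,1]^E$ is admissible if and only if $x=1-\rho$ gives weight at least two to every nontrivial cut of the dual graph. If there is a $\rho$-canonical form and $x$ minimizes $\sum_ex_eS(\sigma_e)$ over this polytope, then $\rho$ gives the smallest admissible bound.*

This polytope is the Held–Karp subtour relaxation [9] without its degree equations, and a minimum-cut computation separates it. Its integer points are the forests that bound $Z$ individually. Finding a largest such forest is NP-hard, since it decides whether the dual graph is Hamiltonian [6].

The fractional points give additional inequalities. In $K_4$, the forests that individually bound $Z$ are the matchings, so their mixtures put total weight at most one on a three-edge star. Yet weight $1/2$ on each edge of the star satisfies (6), and hence $Z\le\sqrt{Z_{\rm star}Z_\emptyset}$.

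## 6 General Graphs

Planarity cannot simply be dropped. On $K_5$, the weights $\rho_e=1/3$ lie in the forest polytope and satisfy (6). Take every core to be $\sum_{i=1}^de_i^{\otimes4}$, with $d\ge2$. Then $Z=d^2$ and $Z_T=d^{5-|T|}$, so the right side of (5) is only $d^{5/3}$.

Two constructions apply to every graph. The second also weights the visible legs, which reweights the nodes.

**Theorem 4.** *(a) If every coherent cycle has at least $2k$ edges, then $(1-1/k)\rho$ is admissible for every $\rho$ in the forest polytope.*

*(b) Draw an independent set $J\subseteq V$ and feasible weights $a$ from any finitely supported distribution with these properties:*

- *visible legs have weight one on $J$ and zero elsewhere;*
- *both halves of each edge meeting $J$ have weight zero;*
- *the sums $a_h+a_{\bar h}$ are admissible on $G-J$.*

*Then every machine satisfies $Z\le\prod_vN_{\mathbb Ea}(gA_v)$ for every gauge that is diagonal on $E_D$.*

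*(c) In (b), let $E_D=E$ with positive potentials, and put $c_v=\Pr[v\in J]$ and $\rho_e=\mathbb E[a_h+a_{\bar h}]$. The infimum over diagonal gauges of the logarithm of the bound is*

$$\max_b\ \sum_v\big[\langle b_v,\log F_v\rangle+(1-c_v)H(b_v)\big]-\sum_e\rho_eH(b_e), \tag{7}$$

*where $b$ ranges over locally consistent distributions and $H$ is Shannon entropy.*

To recover [20], represent a pairwise model with an equality node for each variable and a node for each pair potential. Draw a spanning tree of the original graph, and let $J$ consist of the potentials outside it. Then $G-J$ is a tree, on which weight one is admissible. The entropy in (7) becomes $\sum_iH(b_i)-\sum_{ij}\rho_{ij}I(b_{ij})$, which is the TRW entropy. Appendix E proves the theorem, and also covers the zero entries of the equality nodes.

## 7 Conclusion

Convex, certified upper bounds on the normalization survive the passage from graphical models to Born machines. When the coherent subgraph is planar, the admissible edge weights are obtained from the forest polytope by adding one inequality for each coherent cycle.

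Our characterization covers edge weights only, and for non-planar coherent subgraphs we have necessary and sufficient conditions that do not match. We prove no approximation ratio, and our convergence guarantee concerns subgradient descent rather than direct iteration of (4).

## Appendix A: Local Norms Interpolate

All bounds on $Z$ are trivial if a core vanishes, so we assume that none does. Note that $N_a$ is invariant under unitaries acting on single legs. Write $M(a)=\inf_g\prod_vN_a(gA_v)$. For a forest $T$ with a root in each component, let $a^T$ give weight one to each half-edge pointing from a node to its parent, and zero to all other legs.

**Lemma 1.** *Let $a,a'$ be feasible, put $a(t)=(1-t)a+ta'$, and let the $K_\ell$ be Hermitian. Then $\log N_{a(t)}\big((\bigotimes_\ell e^{tK_\ell})A\big)$ is convex on $[0,1]$. Consequently $\log M$ is convex, and a random rooted forest with law $\mu$ satisfies*

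$$M(\mathbb E\,a^T)\le\prod_TZ_T^{\mu(T)}. \tag{8}$$

*Proof.* Fix positive definite states and consider $f(z)=(\bigotimes_\ell\sigma_\ell^{a_\ell(z)/2}e^{zK_\ell})A$. Imaginary powers are unitary. Hence on the line $\operatorname{Re}z=t$ we have $\|f(z)\|^2\le N_{a(t)}((\bigotimes_\ell e^{tK_\ell})A)$. Apply Hadamard's three-lines theorem and take the supremum over states.

Given two gauges, write $g'_hg_h^{-1}=W_he^{K_h}$ with $W_h$ unitary and $K_h$ Hermitian. Then $K_{\bar h}=-K_h^{\mathsf T}$, so $e^{tK}g$ is a path of gauges ending at $g'$ up to unitaries. This proves that $\log M$ is convex.

It remains to show $M(a^T)\le Z_T$. At a root, $N_{a^T}$ is the squared norm of the core. At any other node, it is the largest eigenvalue of the marginal $Y$ on the parent leg. Working from the leaves, apply the gauge $(Y+\varepsilon I)^{-1/2}$ to that leg. The node then contributes at most one, and its parent absorbs $(Y^{\mathsf T}+\varepsilon I)^{1/2}$. At $\varepsilon=0$, absorbing this matrix gives the same marginal on the parent's other legs as contracting the subtree. So the product of the root contributions tends to $Z_T$. ∎

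Below, powers of a singular state are taken on its support.

**Lemma 2.** *(a) If $B$ is a unit tensor with one-leg marginals $\sigma_\ell$ and $a$ is feasible, then $N_a\big((\bigotimes_\ell\sigma_\ell^{-a_\ell/2})B\big)=1$.*

*(b) If $\alpha=\sum_\ell a_\ell<1$, every core can be written as*

$$A=\sqrt{N_a(A)}\,\Big(\bigotimes_\ell\sigma_\ell^{-a_\ell/2}\Big)B$$

*with $B$ and $\sigma$ as in (a). If $A$ is decohered on some legs, $B$ can be taken decohered on the same legs.*

*Proof.* (a) Substituting $\sigma$ in (3) gives the lower bound. By Lemma 1, with each $K_\ell$ a multiple of $\log\sigma_\ell$ extended by zero, the quantity is log-convex in $a$. It equals one at $a=0$ and at each unit vector.

(b) Take a maximizer in (3), and set $B=(\bigotimes_\ell\sigma_\ell^{a_\ell/2})A/\sqrt{N_a(A)}$. On legs of weight zero, define $\sigma_\ell$ to be the marginal of $B$. On any other leg, $\sigma_\ell$ maximizes $\operatorname{tr}(\sigma^{a_\ell}Y_\ell)$, where $Y_\ell$ is the marginal after the other legs have been weighted. The equality case of Hölder's inequality gives

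$$\sigma_\ell\propto Y_\ell^{1/(1-a_\ell)},\qquad\text{so}\qquad Y_\ell\,\sigma_\ell^{a_\ell}=N_a(A)\,\sigma_\ell. \tag{9}$$

Thus $B$ has marginals $\sigma_\ell$.

Let $P_\ell$ project onto the support of $\sigma_\ell$, and let $P=\bigotimes P_\ell$ over the legs of positive weight. Replace each of these states by $(1-\varepsilon)\sigma_\ell+\varepsilon(I-P_\ell)/\dim\ell$, which has trace at most one. For some $c>0$ and all small $\varepsilon$, the objective is now at least

$$(1-\varepsilon)^\alpha N_a(A)+c\,\varepsilon^\alpha\|A-PA\|^2.$$

Since $\alpha<1$, maximality forces $A=PA$. This gives the factorization.

Finally, let $c_0$ be the weight of the visible leg, and let $R=\bigotimes_h\sigma_h^{a_h/2}$ over the half-edges. Maximizing out the visible state gives a Schatten norm:

$$N_a(A)=\max_{(\sigma_h)}\|RFR\|_{1/(1-c_0)}. \tag{10}$$

This objective is concave, as a partial maximum of a jointly concave function. It is also invariant under conjugating the state of a decohered leg by a diagonal unitary. Averaging therefore gives a maximizer that is diagonal on those legs. For this maximizer, the marginal of $B$ on its half-edges is proportional to a power of $RFR$, so $B$ is decohered. ∎

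Fix one of two classes: all machines on $(G,E_D)$, or all *scalar networks* on $G$, which have one-dimensional visible legs and $E_D=\emptyset$. For unit cores $B_v$ in the class, with marginals $\sigma_\ell$, let $\Psi(z)$ be the contraction of the cores $(\bigotimes_\ell\sigma_\ell^{-z_\ell/2})B_v$. Call a real vector $u$ *safe* if $\|\Psi(z)\|\le1$ for all such cores and all $z$ with $\operatorname{Re}z=u$. Negative entries are allowed.

**Lemma 3.** *The safe vectors form a convex set. A feasible $a$ is safe if and only if $Z\le\prod_vN_a(A_v)$ throughout the class.*

*Proof.* The function $\Psi$ is a finite sum of exponentials of real linear forms in $z$. For safe $u,u'$ and real $y$, apply the three-lines theorem to $\zeta\mapsto\Psi((1-\zeta)u+\zeta u'+iy)$. This proves convexity.

The cores defining $\Psi(z)$ remain in the class. Indeed, marginals on decohered legs are diagonal, and the factor on the visible leg replaces $F_v$ by a power of itself. So the inequality implies safety, by Lemma 2(a).

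Conversely, zero is safe by (1). If $a$ is safe, then so is $(1-\varepsilon)a$, and Lemma 2(b) gives $Z\le\prod_vN_{(1-\varepsilon)a}(A_v)$. Let $\varepsilon\to0$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Fixed Points Are Canonical Forms

Under a gauge, each of $X_h$, $Y_h^{-1}$ and $Y_{\bar h}^{\mathsf T}$ transforms by $Q\mapsto g_h^{-\dagger}Qg_h^{-1}$. The mean $\#_s$ commutes with this map. Given a fixed point, choose a gauge in which $Y_h=Y_{\bar h}=\Lambda_e$ is diagonal. Then (4) reads $X_h\propto\Lambda_e^{\rho_e/(2-\rho_e)}$.

The unit tensor $B_v\propto(\bigotimes_hX_h^{1/2})A_v$ now has marginals $\sigma_e\propto\Lambda_e^{2/(2-\rho_e)}$, and $X_h\propto\sigma_e^{\rho_e/2}$. This is Definition 3. Conversely, in a canonical form the messages $X_h=\sigma_e^{\rho_e/2}$ give $Y_h\propto\sigma_e^{1-\rho_e/2}$, and they satisfy (4).

### B.2 Convexity and Optimality

Part (a) follows from Lemma 1, after rooting each forest arbitrarily.

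For (b), take any feasible $a$ with edge sums $\rho$. A further diagonal gauge brings the canonical cores to the form $A_v=t_v(\bigotimes_h\sigma_e^{-a_h/2})B_v$. Lemma 2(a) gives $N_a(A_v)=t_v^2$.

Let $a'$ be feasible with edge sums $\rho'$. Up to unitaries, any other gauge is $e^K$ with $K_{\bar h}=-K_h^{\mathsf T}$. Define

$$\Phi(t)=\sum_v\log N_{a(t)}(e^{tK}A_v),\qquad \chi(t)=\sum_v\log\Big\|\Big(\bigotimes_h\sigma_e^{a_h(t)/2}e^{tK_h}\Big)A_v\Big\|^2.$$

The function $\Phi$ is convex, $\Phi\ge\chi$, and $\Phi(0)=\chi(0)$. Hence $\Phi(1)\ge\Phi(0)+\chi'(0)$. The gauge terms in $\chi'(0)$ cancel across each edge:

$$\chi'(0)=\sum_h\big[-(a'_h-a_h)S(\sigma_e)+2\operatorname{tr}(K_h\sigma_e)\big]=-\sum_e(\rho'_e-\rho_e)S(\sigma_e).$$

Take the infimum over $a'$ and $K$. The case $\rho'=\rho$ gives $U(\rho)=\prod_vt_v^2$, and the general case gives the stated inequality. The argument also shows that, when a canonical form exists, $M(a)=U(\rho)$ for every feasible $a$ with edge sums $\rho$.

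### B.3 Existence and Computation

Draw a forest with marginals $\rho$, root each component uniformly at random, and put $a=\mathbb E\,a^T$. The total weight $\alpha$ at each node is then less than one.

For an injective core, the maximizer in (3) is unique. This is vacuous when $\alpha=0$. Otherwise the objective is $\operatorname{tr}(FQ^\alpha)$, where $Q=\bigotimes_h\sigma_h^{a_h/\alpha}$ is operator concave in the states. For $F\succ0$, the map $Q\mapsto\operatorname{tr}(FQ^\alpha)$ is increasing and strictly concave. So all maximizers have the same $Q$, and hence the same states. Danskin's theorem and (9) now show that the derivative of $\log N_a$ along $e^{tK_h}$ is $2\operatorname{tr}(K_h\sigma_h)$.

Scalars cancel across an edge, so we may assume $|\det g_h|=1$. Choosing rank-one states in (3) gives

$$N_a(gA_v)\ge\lambda_{\min}(F_v)\prod_{h\ni v}\|g_h\|_{\rm op}^2. \tag{11}$$

Sublevel sets of $\prod_vN_a(gA_v)$ are therefore compact. Take a minimizer among gauges that are diagonal on $E_D$.

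On coherent edges, stationarity gives $\sigma_h=\sigma_{\bar h}^{\mathsf T}$. On decohered edges, both states are diagonal by Lemma 2(b), so diagonal variations give the same conclusion. The states have full rank, by that lemma and injectivity. A unitary gauge on the coherent edges diagonalizes them. The gauge $\sigma_e^{(a_h-a_{\bar h})/4}$ then produces Definition 3.

For the algorithm, use the variables $P_e=g_h^\dagger g_h$, one for each edge, with the affine-invariant metric. They range over a Hadamard manifold of curvature at least $-1$. The objective $\sum_v\log N_a(gA_v)$ is geodesically convex by Lemma 1. By the derivative formula, it is $L$-Lipschitz with $L=O(\sqrt{|E|})$.

Comparing (11) with $N_a(A_v)\le\operatorname{tr}F_v$ shows that a minimizer lies within distance $r=\sqrt d\,(|V|\log\kappa+2|E|\log d)$ of the identity. On such a ball, $n$ projected subgradient steps achieve error $O\big(rL\sqrt{(1+r)/n}\big)$ [22]. This proves (c). ∎

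## Appendix C: Proof of Theorem 2

Admissibility implies (5) by Theorem 1(a). Conversely, suppose that (5) holds for every machine, and first take an injective one. By Theorem 1, it has a canonical form whose cores $B_v$ are decohered on $E_D$. Thus $Z=U(\rho)\|\phi\|^2$, where $\phi$ is the contraction of the $B_v$ with $\sigma_e^{-\rho_e/2}$ inserted on each edge. We show that $\|\phi\|\le1$.

Let $p=(p_e)$ select one eigenvalue of each $\sigma_e^{\otimes n}$. There are at most $\prod_e(n+1)^{d_e}$ choices. Project every half-edge of $B_v^{\otimes n}$ onto the selected eigenspace, and let $\phi_p$ be the contraction of the projected cores. Then

$$\phi^{\otimes n}=\sum_p\Big(\prod_ep_e^{-\rho_e/2}\Big)\phi_p.$$

The projections are diagonal, so the projected cores form a machine on $(G,E_D)$. Each has norm at most one, and its marginal on an edge $e$ is at most $p_eI$. Contracting a forest outward from its roots gives $Z_T\le\prod_{e\in T}p_e$ for this machine.

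By (5), $\|\phi_p\|^2\le\prod_ep_e^{\rho_e}$. Every term of the sum therefore has norm at most one, and $\|\phi\|^n\le\prod_e(n+1)^{d_e}$. Letting $n\to\infty$ proves the claim.

For a general machine, enlarge the visible legs so as to replace $F_v$ by $F_v+\varepsilon I$. For each fixed $a$ and $g$, the inequality $Z\le\prod_vN_a(gA_v)$ survives the limit $\varepsilon\to0$. Now take the infimum over $a$ and $g$. ∎

## Appendix D: Proof of Theorem 3

Necessity was shown in Section 4. We prove sufficiency first for scalar networks of degree at most three.

### D.1 Planar Scalar Networks Satisfy a Forest Bound

**Lemma 4.** *Let $G$ be a connected plane graph of maximum degree at most three, and let $\rho\in[0,1]^E$ satisfy (6) on all cycles. There is a random rooted forest $T$ with marginals $\rho$ such that $\mathbb E\,a^T$ is safe for scalar networks.*

*Proof.* We may assume that $G$ has an edge. Fix a node $r$ on the outer face, and regard each half-edge as pointing away from its node.

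*Step 1: a random tree.* For each half-edge $h$, draw a dual arc $h^*$ from the face on its left to the face on its right, with capacity $(1-\rho_e)/2$. The boundary of any nonempty set of bounded faces contains a cycle. By (6), such a set has outgoing capacity at least one.

Edmonds' arborescence theorem [5] states that capacities with this cut property dominate the arc marginals of a random spanning tree directed toward the excluded vertex, here the outer face. Let $w_h\le(1-\rho_e)/2$ be the probability that $h^*$ is used. The edges not crossed by the dual tree form a spanning tree $\tau$ of $G$. Root it at $r$, and put $a=\mathbb E\,a^\tau$ and $\beta_h=w_h-w_{\bar h}$. Then

$$a_h+a_{\bar h}=1-w_h-w_{\bar h},\qquad a_h+a_{\bar h}-\rho_e\ge|\beta_h|. \tag{12}$$

The inequality follows from $1-\rho_e\ge2\max(w_h,w_{\bar h})$. The weights $a_h$ sum to one at each node other than $r$, and vanish at $r$. The $w_h$ sum to one over the half-edges having a given bounded face on their left.

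Retain each edge of $\tau$ independently with probability $\rho_e/(a_h+a_{\bar h})$, keeping its orientation. An edge with zero denominator never occurs in $\tau$ and has $\rho_e=0$. The resulting rooted forest $T$ has marginals $\rho$, and $a'=\mathbb E\,a^T$ satisfies $0\le a'\le a$.

*Step 2: angles.* We measure angles in units of $\pi$. Let $h^+$ be the next half-edge counterclockwise from $h$ at its node, and give the corner between them the angle $a_h+a_{h^+}$. The angles sum to two at each node other than $r$.

Walk around a bounded face, keeping it on the left. By (12),

$$\sum_{\text{corners}}(1-\text{angle})+\sum_h\beta_h=\sum_h(w_h+w_{\bar h})+\sum_h(w_h-w_{\bar h})=2. \tag{13}$$

Now let $h_1,\dots,h_L$ traverse a simple cycle counterclockwise. Let $\alpha_i\in[0,2]$ be the total angle on its inner side between $h_i$ and $h_{i+1}$. Suppose it strictly encloses $n_0$ nodes, $n_1$ edges and $n_2$ faces, so that $n_0-n_1+n_2=1$.

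Sum (13) over the enclosed faces. There are $2n_1+L$ corners, the $\beta$ terms cancel on inner edges, and no inner node is $r$. We obtain

$$2n_2=2n_1+L-2n_0-\sum_i\alpha_i+\sum_i\beta_{h_i},$$

which is equivalent to

$$\sum_i(\beta_{h_i}+1-\alpha_i)=2. \tag{14}$$

Consequently there are directions $\varphi(h)\in\mathbb R/2\mathbb Z$ with

$$\varphi(h^+)=\varphi(h)+a_h+a_{h^+},\qquad\varphi(\bar h)=\varphi(h)+\beta_h+1. \tag{15}$$

The first rule is consistent around each node, and the second is consistent under exchanging $h$ and $\bar h$. Impose the second rule along a spanning tree. Equation (14), applied to its fundamental cycles, gives the rule on the remaining edges.

*Step 3: a random sweep.* Draw $\theta$ uniformly from $[0,2)$. Label $h$ an *output* if $\varphi(h)+\theta\in[0,1)$ modulo two, and an *input* otherwise. Directions differing by $\delta\in[-1,1]$ receive different labels with probability $|\delta|$.

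Call an edge *bent* if its halves have the same label. By (15), this happens with probability $|\beta_h|$. Direct every other edge from its output half to its input half.

These directed edges contain no directed cycle. Suppose there were one, and traverse it counterclockwise, following a real lift of $\varphi(h_i)+\theta$. The lift moves by $\beta_{h_i}$ along an edge and by $1-\alpha_i$ at a node. Each move has absolute value at most one. Because the cycle is consistently directed, each move preserves the parity of the integer part, and therefore the integer part itself. This contradicts (14).

At $r$ all labels agree. At every other node we choose a *pivot*, a half-edge whose label is opposite to those of all the others there, in such a way that $\Pr[h\text{ is the pivot}]=a_h$.

- At degree one, take the only half-edge.
- At degree two, the labels are always opposite. Choose the pivot independently with probabilities $a_h$.
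- At degree three, the angles are at most one and sum to two, so the labels cannot all agree. The half-edge $h$ is the pivot exactly when the other two, $h'$ and $h''$, agree. This has probability $1-a_{h'}-a_{h''}=a_h$.

*Step 4: safe vectors.* Randomly *mark* at most one half of each edge, so that $h$ is marked with probability $a_h-a'_h$ and every bent edge has a mark. This is possible because, by (12), the total marking probability on an edge lies between its bending probability and one. Put

$$u_h=\mathbf 1[h\text{ is a pivot}]-\mathbf 1[h\text{ is marked}],$$

so that $\mathbb Eu=a'$. By Lemma 3, it suffices to show that every outcome $u$ is safe.

Let $\operatorname{Re}z=u$. On each marked half-edge, split off the factor $\sigma_h^{1/2}$ as a new node with two legs. This node has Frobenius norm one, so its operator norm is at most one however its legs are divided into inputs and outputs. Label its legs oppositely to the legs they meet. On a bent edge it becomes a source or a sink, so the enlarged network is directed and acyclic.

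At a node $v\ne r$ with pivot $h$, the remaining tensor is $\sigma_h^{-1/2}B_v$, up to unitaries on single legs. Its marginal on $h$ is a projection. It therefore has operator norm one as a map between $h$ and the other legs, which is its map from inputs to outputs. At $r$ the remaining tensor has norm one.

Processing the nodes in topological order expresses $\Psi(z)$ as a product of these maps, each tensored with an identity. Hence $|\Psi(z)|\le1$. ∎

By Lemma 3, every scalar network on $G$ satisfies $Z\le\prod_vN_{a'}(gA_v)$ in every gauge. Equation (8) then gives (5) for the law of $T$.

### D.2 Removing the Restrictions

*Higher degrees.* Let $G$ be any planar graph, and let $\rho\in[0,1]^E$ satisfy (6) on all cycles. Replace each node of degree $k\ge4$ by a path of $k-2$ nodes of degree three, respecting the cyclic order of its edges. Successive matrix factorizations express its core as a network on this path. Give the new edges weight one.

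The old edges of any new cycle form a nonempty subgraph of $G$ with even degrees, which contains a cycle. So (6) is preserved. Apply D.1 to each connected component. The resulting forests contain all new edges with probability one. Contracting those edges gives forests of $G$ with the same $Z_T$. We obtain a distribution $\mu$, depending only on $G$ and $\rho$, for which all scalar networks satisfy (5).

*Visible legs.* Fixing the visible indices $x$ gives a scalar network, and $Z_Y=\sum_xZ_Y(x)$. Hölder's inequality yields

$$Z\le\sum_x\prod_TZ_T(x)^{\mu(T)}\le\prod_TZ_T^{\mu(T)}.$$

By Theorem 2, $\rho$ is admissible for $(G,\emptyset)$, and (5) holds for every distribution with these marginals.

*Decohered edges.* Now take $(G,E_D)$ as in Theorem 3, and let $\mu$ have marginals satisfying (6). Apply the preceding case to the machines $A^y$ and the random forest $T\setminus E_D$. Hölder's inequality and (2) give

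$$Z=\sum_yZ(A^y)\le\prod_T\Big(\sum_yZ_{T\setminus E_D}(A^y)\Big)^{\mu(T)}\le\prod_TZ_T^{\mu(T)}.$$

Theorem 2 completes the proof. ∎

### D.3 Proof of Corollary 1

The minimal cuts of the dual graph are the cycles of $G$, so the cut constraints are equivalent to (6). The construction in D.2 shows that any $\rho\in[0,1]^E$ satisfying them lies in the forest polytope. Theorem 3 gives the first statement, and Theorem 1(b) gives the second. ∎

## Appendix E: Proof of Theorem 4

(a) Draw a rooted forest with marginals $\rho$ and an independent uniform residue $j$ modulo $k$. Delete the parent edge of each node whose depth is $j$ modulo $k$. The remaining forest $T$ has marginals $(1-1/k)\rho$, and its components have diameter at most $2k-2$.

Every coherent cycle therefore has at least two edges outside $T$. Contracting $T\setminus E_D$ leaves the coherent subgraph without loops, so (1) gives $Z(A^y)\le Z_{T\setminus E_D}(A^y)$. By (2), $Z\le Z_T$ for every outcome. Apply Theorem 2.

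(b) Fix an outcome $(J,a)$. For $v\in J$ we have $N_a(A_v)=\|F_v\|_{\rm op}$. Replacing $F_v$ by $\|F_v\|_{\rm op}I$ cannot decrease $Z$. Since $J$ is independent, this replacement leaves the factor $\prod_{v\in J}\|F_v\|_{\rm op}$ times the normalization of a machine on $G-J$. In that machine, the half-edges toward $J$ have become part of the visible legs.

Admissibility on $G-J$ gives $Z\le\prod_vN_a(A_v)$. By Lemma 3, every outcome is safe, and so is $\mathbb Ea$. A gauge that is diagonal on $E_D$ preserves both $Z$ and the class of machines, which gives the claim.

(c) In (10) all states may be taken diagonal. The Gibbs variational formula gives

$$\log\|RF_vR\|_{1/(1-c_v)}=\max_{b_v}\Big[\langle b_v,\log F_v\rangle+\sum_h\bar a_h\langle b_h,\log\sigma_h\rangle+(1-c_v)H(b_v)\Big],$$

where $\bar a=\mathbb Ea$ and $b_h$ is the marginal of $b_v$ on $h$. Maximizing over $\sigma_h$ replaces its term by $-\bar a_hH(b_h)$.

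Since $c_v+\sum_h\bar a_h\le1$, the resulting entropy is a non-negative combination of $H(b_v)$ and the conditional entropies $H(b_v)-H(b_h)$. It is therefore concave.

A diagonal gauge adds $\langle\lambda_e,b_h-b_{\bar h}\rangle$ on each edge, with $\lambda_e$ an arbitrary real vector. By the minimax theorem, the infimum over $\lambda$ enforces $b_h=b_{\bar h}$ and gives (7). The same argument applies to potentials with zeros whenever $Z>0$, after restricting each $b_v$ to the support of $F_v$. ∎
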